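# Characterizing the pseudoconvexity of generalized fractional functions beyond the nonnegative orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite sums of ratios whose numerators are affine and whose denominators are real powers of one positive affine function. When such a sum does not depend on that affine function alone, we characterize its pseudoconvexity on every convex set with nonempty interior. In particular, it is pseudoconvex on the set if and only if it is pseudoconvex on the interior and has no critical point in the set. We then consider the functions $(\alpha c+\beta d)^Tx+(c^Tx+c_0)/(d^Tx+d_0)^p$, with $c,d$ linearly independent and $p\neq 0,1$. The sign of $\kappa=(p+1)\beta$ determines the shape of their maximal domains of pseudoconvexity. It also determines the cost of recognizing pseudoconvexity on a full-dimensional polyhedron given by inequalities. For rational data, this problem is solvable in polynomial time when $\kappa\ge 0$, with $p$ part of the input, and it is coNP-complete for every fixed $(p,\alpha,\beta)$ with $\kappa<0$.

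**JEL classification:** C61

**AMS classification:** 90C32, 26B25, 90C60

**Keywords:** Pseudoconvexity, Generalized fractional programming, Maximal domains

## I. Introduction

A Karush–Kuhn–Tucker point of a pseudoconvex function on a polyhedron is a global minimum point, so it is useful to recognize pseudoconvexity from the data of a problem. General criteria exist [3, 5, 11], but applying them can be hard. The recognition problem is NP-hard for quartic polynomials [2], and related results hold for convexity over a box [1] and for signomials [18]. Explicit answers have therefore been sought class by class, for instance for quadratic functions [13], for ratios of powers of affine functions [6], and for the sum of a linear and a linear fractional function [8].

Carosi and Martein [9] considered the class

$$f(x)=a^Tx+\frac{c^Tx+c_0}{(d^Tx+d_0)^p} \tag{1}$$

on $\mathbb R^n_+$, with $d\in\operatorname{int}\mathbb R^n_+$, $d_0>0$, $p>0$, $p\ne1$. Their main theorem [9, Theorem 27] assumes $\operatorname{rank}[c,d]=2$, $c\in\operatorname{int}\mathbb R^n_+$ and $\nabla f(0)\neq0$. It states that pseudoconvexity on the orthant is then equivalent to pseudoconvexity on its interior. Carosi [7] later showed, in a general setting, that pseudoconvexity passes from the interior of a convex set to its closure when the boundary contains no critical point, and applied this to (1) on the orthant. To our knowledge, these are the closest results to ours.

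In this paper we allow any number of ratios, arbitrary real powers of the common denominator, coefficients of any sign, and any convex set with nonempty interior. We only exclude functions of the denominator alone. Our main result, Theorem 8, characterizes pseudoconvexity explicitly in this setting. The absence of critical points, which is a sufficient condition for passing to the boundary in [7], turns out to be necessary as well. This also corrects the treatment of the case $\nabla f(0)=0$ in [9].

For the class (1), with $\operatorname{rank}[c,d]=2$ and $p\neq0,1$, we go further. We describe the maximal domains of pseudoconvexity, give conditions in closed form on the orthant, and determine for which parameters pseudoconvexity on a polyhedron is easy to check.

## II. The problem and some preliminary results

Let $d\in\mathbb R^n\setminus\{0\}$, and set $t=t(x)=d^Tx+d_0$ and $X=\{x: t(x)>0\}$. On $X$ we consider

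$$f(x)=\sum_{j=1}^{\ell}\frac{b_j^Tx+\gamma_j}{(d^Tx+d_0)^{p_j}},\qquad r=\operatorname{rank}[b_1,\dots,b_\ell,d], \tag{2}$$

where $b_j\in\mathbb R^n$, $\gamma_j\in\mathbb R$, and $p_1,\dots,p_\ell$ are distinct real numbers. The class (1) corresponds to the two exponents $0$ and $p$.

Throughout, $S\subseteq X$ is a convex set with nonempty interior; it need not be open or closed. A convex set with empty interior can be treated inside its affine hull, where $f$ is either affine or again of the form (2).

**Definition 1** *A differentiable function $f$ is quasiconvex on $S$ if its lower level sets in $S$ are convex. It is pseudoconvex on $S$ if, for all $x^1,x^2\in S$,*

$$\nabla f(x^1)^T(x^2-x^1)\ge0\ \Rightarrow\ f(x^2)\ge f(x^1). \tag{3}$$

We need two standard facts (see [3, 5]). Here $H$ denotes the Hessian matrix.

**Theorem 2** *i) A pseudoconvex function on a convex set is quasiconvex on it.*
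*ii) If a $C^2$ function is quasiconvex on an open convex set, then at each point $x$ of that set $w^T\nabla f(x)=0$ implies $w^TH(x)w\ge0$.*

The next result extends [9, Theorem 3] to the class (2).

**Theorem 3** *If $f$ is quasiconvex on $\operatorname{int}S$, then $r\le2$.*

**Proof** Choose affine coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$. Then $f=u(t)^T\xi+v(t)$, where $u(t)=\sum_j t^{-p_j}\bar b_j$ and the vectors $\bar b_j$ span a space of dimension $r-1$. Assume $r\ge2$. The functions $t^{-p_j}$ are linearly independent on every interval, so $\operatorname{int}S$ contains a ball on which $u(t)\ne0$.

At a point of this ball, choose $w=(1,\omega)$ orthogonal to $\nabla f$. For every $\eta\perp u(t)$, the vector $w+(0,\eta)$ is also orthogonal to $\nabla f$. Theorem 2 gives
$$w^THw+2u'(t)^T\eta\ge0\qquad\text{for all }\eta\perp u(t).$$
Hence $u'(t)$ is parallel to $u(t)$, and $u/\|u\|$ equals a constant vector $e$ on an interval. For $\eta\perp e$ we get $\sum_jt^{-p_j}\eta^T\bar b_j=0$ on that interval, so $\eta^T\bar b_j=0$ for all $j$. Thus every $\bar b_j$ is a multiple of $e$, and $r=2$. □

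If $r=1$, then $f=v(t)$ and the problem has one variable, as in [9, Section III]. In that case $f$ is pseudoconvex on $S$ exactly when every zero of $v'$ in the interval $t(S)$ minimizes $v$ on that interval. It remains to study $r=2$.

## III. Case $r=2$

Let $c,d$ be a basis of the span of $b_1,\dots,b_\ell,d$. Fix any $c_0$ and set $y=c^Tx+c_0$. Then

$$f(x)=F(t,y),\qquad F(t,y)=y\,\psi(t)+v(t), \tag{4}$$

where $\psi$ and $v$ are real analytic on $(0,+\infty)$ and $\psi\not\equiv0$.

The affine map $\pi(x)=(t,y)$ is onto $\mathbb R^2$. Hence $K=\pi(S)$ is convex and $\operatorname{int}K=\pi(\operatorname{int}S)$. Moreover $\nabla f=F_t\,d+F_y\,c$. Consequently, quasiconvexity, pseudoconvexity and critical points of $f$ on $S$ correspond to those of $F$ on $K$, and the same is true for the interiors. Since $F_y=\psi$, critical points can occur only at zeros of $\psi$.

The Hessian form of $F$, evaluated at the vector $(F_y,-F_t)$, is

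$$Q(t,y)=\psi\left[\psi\,(y\psi''+v'')-2\psi'\,(y\psi'+v')\right]. \tag{5}$$

The following identity describes $F$ along any line.

**Lemma 4** *Let $z=(t,y)$, $w=(w_1,w_2)$, $\varphi(\theta)=F(z+\theta w)$ and $\psi_\theta=\psi(t+\theta w_1)$. Wherever $\psi_\theta\neq0$,*

$$\frac{d}{d\theta}\,\frac{\varphi'(\theta)}{\psi_\theta^2}=\frac{w_1^2\,Q(z+\theta w)}{\psi_\theta^4}. \tag{6}$$

**Proof** We have $\varphi'=w_1F_t+w_2\psi$ and $\varphi''=w_1^2F_{tt}+2w_1w_2\psi'$. Substituting $w_2\psi=\varphi'-w_1F_t$ gives $\psi^2\varphi''=w_1^2Q+2w_1\psi\psi'\varphi'$, which is (6). □

### III.A. Necessary conditions on $\operatorname{int}S$

The next lemma deals with the zeros of $\psi$, whatever their multiplicity. It will be used both in the interior and on the boundary.

**Lemma 5** *Let $U\subseteq\{t>0\}$ be an open convex set on which $\psi\ne0$ and $Q\ge0$. Let $z^0=(t_0,y_0)\in\operatorname{cl}U$, with $t_0>0$ and $\psi(t_0)=0$. Then, for every $z\in U$,*
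$$F\big(z^0+\theta(z-z^0)\big)<F(z^0)\qquad\text{for all small }\theta>0 .$$

**Proof** Let $e\in\{-1,1\}$ be the sign of $\psi$ on $U$, and take $\delta>0$ such that $\tilde z=z+(0,e\delta)\in U$. Let $\varphi$ and $\tilde\varphi$ be the restrictions of $F$ to the segments from $z^0$ to $z$ and to $\tilde z$, parametrized by $[0,1]$. The function $\psi_\theta$ is the same for both segments, and (4) gives
$$\tilde\varphi(\theta)=\varphi(\theta)+\delta\theta|\psi_\theta| .$$

By (6), $\tilde\varphi'/\psi_\theta^2$ is nondecreasing on $(0,1]$. Hence $\tilde\varphi'(\theta)\le C\psi_\theta^2$ on $(0,1]$ for some $C\ge0$. The function $\theta\mapsto\psi_\theta$ is analytic, nonconstant and zero at $0$, so $|\psi_\theta|$ is increasing for small $\theta\geq0$. Integrating, we obtain for small $\theta>0$
$$\varphi(\theta)-\varphi(0)\le C\theta\psi_\theta^2-\delta\theta|\psi_\theta|<0. \qquad\square$$

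**Theorem 6** *If $F$ is quasiconvex on $\operatorname{int}K$, then $Q\ge0$ on $K$ and $\psi\ne0$ on $\operatorname{int}K$.*

**Proof** Theorem 2 gives $Q\ge0$ on $\operatorname{int}K$, and hence on $K$ by continuity.

Suppose that $\psi(t_0)=0$ for some $z^0=(t_0,y_0)\in\operatorname{int}K$. The zero $t_0$ is isolated. Therefore the line $t=t_0$ cuts a small disc centered at $z^0$ into two open half-discs, and Lemma 5 applies to both. It follows that $F(t_0\pm\theta,y_0)<F(z^0)$ for small $\theta>0$, which contradicts quasiconvexity. □

### III.B. Pseudoconvexity on $S$

We now show that these conditions are sufficient, and we determine what happens at each boundary point.

**Theorem 7** *Assume $Q\ge0$ on $K$ and $\psi\neq0$ on $\operatorname{int}K$. Then:*
*i) $F$ is quasiconvex on $K$;*
*ii) implication (3) holds for $F$ and all $z^1,z^2\in K$ with $\nabla F(z^1)\ne0$;*
*iii) no critical point of $F$ in $K$ is a minimum point of $F$ on $K$.*

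**Proof** Let $z^1,z^2\in K$, $w=z^2-z^1$ and $\varphi(\theta)=F(z^1+\theta w)$. If $w_1=0$, then $\varphi$ is affine, and i) and ii) are clear on this segment.

Let $w_1\neq0$. For $0<\theta<1$, the first coordinate of $z^1+\theta w$ is interior to the projection of $K$ on the $t$-axis. It is therefore the first coordinate of a point of $\operatorname{int}K$, and so $\psi_\theta\ne0$. By (6), $\varphi'/\psi_\theta^2$ is nondecreasing on $(0,1)$. Thus $\varphi'$ never passes from a positive value to a negative one, which proves i).

For ii), assume $\nabla F(z^1)\neq0$ and $\varphi'(0)\ge0$. If $\psi_0\ne0$, the monotonicity extends to $\theta=0$, and $\varphi'\ge0$ on $(0,1)$. If $\psi_0=0$, then $\varphi'(0)=w_1F_t(z^1)\neq0$. In this case $\varphi'$ is positive near $0$, and hence on all of $(0,1)$. In both cases $F(z^2)\ge F(z^1)$.

Finally, $\psi$ vanishes at a critical point, so iii) follows from Lemma 5 with $U=\operatorname{int}K$. □

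We can now state the main result.

**Theorem 8** *Let $f$ be of the form (2) with $r\ge2$, and let $S\subseteq X$ be a convex set with nonempty interior. The following conditions are equivalent:*
*i) $f$ is pseudoconvex on $\operatorname{int}S$;*
*ii) $f$ is quasiconvex on $S$;*
*iii) $r=2$ and, in the notation (4)–(5), $\psi(t(x))\neq0$ for all $x\in\operatorname{int}S$ and $Q(\pi(x))\ge0$ for all $x\in S$.*

*Furthermore, $f$ is pseudoconvex on $S$ if and only if these conditions hold and $\nabla f(x)\ne0$ for every $x\in S$.*

**Proof** Each of i) and ii) implies quasiconvexity on $\operatorname{int}S$, and hence iii), by Theorems 3 and 6. Conversely, iii) excludes critical points from $\operatorname{int}S$, so it implies i) and ii) by Theorem 7.

If iii) holds and $S$ contains no critical point, then $f$ is pseudoconvex on $S$ by Theorem 7 ii). Conversely, let $f$ be pseudoconvex on $S$. Then i) holds, and by (3) every critical point in $S$ is a minimum point. By Theorem 7 iii), there is no such point. □

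**Remark 9** *Let $S=\mathbb R^n_+$, $d\in\operatorname{int}\mathbb R^n_+$ and $d_0>0$. Under iii), $\psi$ can vanish on $S$ only where $t=d_0$, that is, at the origin. Theorem 8 therefore contains [9, Theorem 27], without any sign assumption on $c$ or $p$. The hypothesis $r\ge2$ cannot be dropped, since $t+1/t$ is convex and has critical points.*

## IV. Case of a linear function plus one ratio

We return to the class (1), with $p\ne0$ and $r=\operatorname{rank}[a,c,d]=2$.

If $c=\gamma d$, we may take $y=a^Tx$. Then $\psi=1$ and $Q=v''$. By Theorem 8, $f$ is pseudoconvex on $S$ if and only if the linear inequality
$$p\,[(p-1)\gamma\, t+(p+1)(c_0-\gamma d_0)]\ge0$$
holds on $S$ (compare [9, Theorem 9]).

From now on we assume

$$\operatorname{rank}[c,d]=2,\qquad a=\alpha c+\beta d,\qquad p\ne0,1, \tag{7}$$

and we set $\kappa=(p+1)\beta$. For $p=1$, see [8]; Theorem 8 applies to that case as well.

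Up to an additive constant, $f$ has the form (4) with $\psi=\alpha+t^{-p}$ and $v=\beta t$. Write $s=t^p$ and

$$N=(p+1)\alpha s+1-p,\qquad h(t,y)=\frac{N}{s}\,y+2\beta t,\qquad g(t)=-\frac{2\beta ts}{N}.$$

The function $h$ is the one introduced in [9, (15)]. Substitution in (5) gives

$$Q=p\,t^{-p-2}\,\psi\,h=t^{-2p-2}\,p\,\psi N\,\big(y-g(t)\big), \tag{8}$$

where the second expression requires $N\neq0$.

Each of $\psi$ and $N$ has at most one positive zero, and such a zero is simple. If $N$ vanishes at $t_N$, then $p\neq-1$ and $s\psi=2p/(p+1)\neq0$ at that point. Hence

$$Q(t_N,y)=\frac{4p^2\kappa}{(p+1)^2}\,t_N^{-2p-1}\qquad\text{for every }y. \tag{9}$$

The zeros of $\psi N$ divide $(0,+\infty)$ into at most three open intervals. Let $\mathcal J$ be the family of these intervals, and let $\sigma_J$ be the sign of $p\psi N$ on $J\in\mathcal J$. Set
$$C_J=\{(t,y):t\in J,\ \sigma_J(y-g(t))>0\},\qquad B_J=\{(t,y):t\in J,\ \sigma_J(y-g(t))<0\}.$$
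By (8), $Q>0$ on $C_J$ and $Q<0$ on $B_J$.

The rest of the paper rests on the fact that the side towards which the graph of $g$ bends depends only on $\kappa$.

**Lemma 10** *On every $J\in\mathcal J$,*

$$g'=-\frac{2\kappa\, s(\alpha s+1-p)}{N^2},\qquad g''=-2\kappa\,(p-1)^2\,t^{2p-1}\,\frac{p\,\psi}{N^3}. \tag{10}$$

*Hence $\sigma_Jg$ is strictly convex on $J$ if $\kappa<0$, and strictly concave if $\kappa>0$. If $\kappa=0$, then $g\equiv-\beta$.*

**Proof** The first formula follows from $ds/dt=ps/t$. For the second, note that
$$\frac{d}{ds}\,\frac{s(\alpha s+1-p)}{N^2}=\frac{(2\alpha s+1-p)N-2(p+1)\alpha s(\alpha s+1-p)}{N^3}=\frac{(p-1)^2(\alpha s+1)}{N^3},$$
and that $\alpha s+1=s\psi$. If $\kappa=0$, then either $\beta=0$, or $p=-1$ and $N=2$. In both cases $g\equiv-\beta$. □

### IV.A. Maximal domains of pseudoconvexity

By a *domain* we mean a nonempty open convex subset of $X$ on which $f$ is pseudoconvex. By Zorn's lemma, every domain lies in one that is maximal under inclusion. By Theorem 8, $f$ is pseudoconvex on $S$ exactly when $\operatorname{int}S$ lies in a maximal domain and $S$ contains no critical point.

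**Theorem 11** *Assume (7).*
*i) If $\kappa\le0$, there are at most three maximal domains, namely the sets $\pi^{-1}(C_J)$, $J\in\mathcal J$. They are polyhedral if and only if $\kappa=0$.*
*ii) If $\kappa>0$, there are uncountably many maximal domains, and each is the intersection of at most four open half-spaces.*

**Proof** The maximal domains of $f$ are the preimages under $\pi$ of those of $F$, so we work in the plane. By Theorem 8, a nonempty open convex set $U\subseteq\{t>0\}$ is a domain if and only if $\psi\neq0$ and $Q\ge0$ on $U$.

i) By Lemma 10, each $C_J$ is convex and hence a domain. It is polyhedral exactly when $\kappa=0$.

Let $U$ be any domain. It cannot meet a line $t=t_N$ on which $N$ vanishes. If $\kappa<0$, this follows from (9). If $\kappa=0$, the existence of $t_N$ forces $\beta=0$, and then $Q$ changes sign across that line at every $y\ne0$.

Thus $U$ lies over a single interval $J$. Since $U$ is open, (8) gives $U\subseteq C_J$. The sets $C_J$ are pairwise disjoint, so they are exactly the maximal domains.

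ii) Now each $B_J$ is open and convex. A maximal domain $U$ lies in one component $W$ of $\{t>0,\ \psi\ne0\}$. This component is the intersection of at most two open half-planes, and it meets at most two of the sets $B_J$.

Each such $B_J$ is disjoint from $U$, so some open half-plane contains $U$ and misses $B_J$. Intersect $W$ with these half-planes. On the resulting set $\psi\ne0$, and $Q\ge0$ by (8) and (9). This set is therefore a domain containing $U$, and so it equals $U$.

Finally, fix $J$. For $\tau\in J$, take a small open half-disc centered at $(\tau,g(\tau))$, on the side of the tangent line opposite to $B_J$. It lies in $C_J$, and hence in some maximal domain $U_\tau$. Suppose $U_\tau=U_{\tau'}$ with $\tau\neq\tau'$. Then $\operatorname{cl}U_\tau$ contains a chord of the graph of $g$. By strict concavity of $\sigma_Jg$, the midpoint of this chord lies in $B_J$, where $Q<0$. This is impossible. □

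**Example 12** *Let $F=\beta t+y/t^2$. The condition $Q\ge0$ reads $y\le2\beta t^3$. For $\beta=-1$, the only maximal domain is $\{t>0,\ y<-2t^3\}$. For $\beta=1$, the maximal domains are the sets $\{t>0,\ y<6\tau^2t-4\tau^3\}$ with $\tau\ge0$.*

### IV.B. Pseudoconvexity on $\mathbb R^n_+$

The conditions in [9, Theorems 16 and 19] involve up to $n$ implicitly defined stationary points. We replace them with points given in closed form.

Let $\kappa\ne0$. Along a line $y=mt+k$ we have

$$h(t,mt+k)=\big((p+1)\alpha m+2\beta\big)t+(p+1)\alpha k+(1-p)m\,t^{1-p}+(1-p)k\,t^{-p}. \tag{11}$$

The four exponents are distinct. Hence the sign of (11) for large $t$ is that of the nonzero coefficient with the largest exponent.

Call $t>0$ a *test point* for the slope $m$ if $s=t^p$ solves one of the equations

$$N=0,\qquad mN^2+2\kappa\, s(\alpha s+1-p)=0. \tag{12}$$

These have degree at most one and two in $s$. Neither holds identically, as one sees from the constant and linear coefficients. So there are at most three test points.

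**Lemma 13** *Assume (7) and $\kappa\ne0$. Let $\varepsilon\in\{-1,1\}$, and let $I\subset(0,+\infty)$ be a compact interval or a closed half-line. The inequality $\varepsilon h(t,mt+k)\ge0$ holds on $I$ if and only if it holds at the endpoints of $I$, at the test points in $I$ and, when $I$ is unbounded, for all large $t$.*

**Proof** Necessity is clear. Suppose that the listed conditions hold but the inequality fails somewhere. Then there are $t_1<t_2$ in $I$ such that $\varepsilon h(t,mt+k)$ vanishes at $t_1,t_2$ and is negative between them. In particular, $(t_1,t_2)$ contains no test point.

It follows that $N\ne0$ on $(t_1,t_2)$. Also $N\neq0$ at $t_1$ and $t_2$, because $h=2\beta t\ne0$ where $N=0$. So $mt+k-g(t)$ is smooth on $[t_1,t_2]$ and vanishes at both ends. By Rolle's theorem, $g'(\tau)=m$ for some $\tau\in(t_1,t_2)$. By (10), $\tau$ is a test point, which is a contradiction. □

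**Corollary 14** *Assume (7), $d\in\operatorname{int}\mathbb R^n_+$ and $d_0>0$. Then $f$ is pseudoconvex on $\mathbb R^n_+$ if and only if $\nabla f(0)\neq0$, $p\psi$ has a constant sign $\varepsilon\in\{-1,1\}$ on $(d_0,+\infty)$, and one of the following conditions holds:*

*i) $\kappa\ne0$, and the conditions of Lemma 13 hold on $I=[d_0,+\infty)$ for the two lines $y=c_0+m(t-d_0)$ with $m=\min_i c_i/d_i$ and $m=\max_i c_i/d_i$;*

*ii) $\kappa=0$, and some $J\in\mathcal J$ satisfies $(d_0,+\infty)\subseteq J$, $\sigma_Jc\in\mathbb R^n_+$ and $\sigma_J(c_0+\beta)\ge0$.*

**Proof** The set $\pi(\mathbb R^n_+)$ is the region between the two half-lines in i), and $h$ is affine in $y$. For $\kappa\ne0$, the claim follows from Theorem 8, Remark 9, (8) and Lemma 13. For $\kappa=0$, use Theorem 11 i) and $g\equiv-\beta$ in place of Lemma 13. □

### IV.C. A critical point at the origin

By Theorem 8, if $\operatorname{rank}[c,d]=2$ and $\nabla f(0)=0$, then $f$ is never pseudoconvex on $\mathbb R^n_+$. This disagrees with the sufficiency part of Theorem 30 in the discussion paper [9]. The following example can be checked directly.

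**Example 15** *Let*
$$f(x_1,x_2)=4x_1+3x_2+\frac{8x_1+9x_2+6}{(x_1+x_2+1)^2}.$$
*Here $p=2$, $\alpha=-1$, $\beta=12$ and $\nabla f(0)=0$. Conditions i)–iii) of [9, Theorem 30] hold, and so do conditions i)–iii) of [9, Theorem 19]. However,*
$$f\left(0,\tfrac1{10}\right)<6.0025,\qquad f\left(\tfrac1{30},0\right)<6.0025,\qquad f\left(\tfrac1{60},\tfrac1{20}\right)>6.0027,$$
*and the third point is the midpoint of the first two. So $f$ is not quasiconvex on $\mathbb R^2_+$ and, by continuity, not on its interior. Thus the conditions of those two theorems are not sufficient as stated. Corollary 14 replaces them.*

## V. Pseudoconvexity on a polyhedron

We consider the following decision problem.

**(PC)** *Given rational data $p,\alpha,\beta,c,c_0,d,d_0$ satisfying (7), and a rational polyhedron $P=\{x:Ax\le b\}\subseteq X$ with nonempty interior, decide whether $f$ is pseudoconvex on $P$.*

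All numbers, including $p$, are written in binary. The assumptions on $P$ can be checked by linear programming. We use the polynomial solvability of linear programs and the size estimates in [17].

The number $t^p$ may have exponentially large algebraic degree. To compare such numbers exactly, we use the following special case of the theorem of Baker and Wüstholz [4]. Its use for exact comparisons follows [12].

**Theorem 16** *There is an absolute constant $C$ with the following property. Let $\lambda,\mu$ be positive elements of a real number field of degree at most two, with logarithmic Weil heights at most $H_0$, where $H_0\ge1$. Let $q_1,q_2$ be integers of absolute value at most $B$, where $B\ge3$. Then $\Lambda=q_1\log\lambda-q_2\log\mu$ is either zero or satisfies $|\Lambda|\ge\exp(-CH_0^2\log B)$.*

**Lemma 17** *For rational data, each of the following takes polynomial time:*
*i) finding the sign of $\psi$, $N$, $h$ or $g'-m$ at a rational point;*
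*ii) comparing a zero of $\psi$ or $N$ with a rational number;*
*iii) checking the conditions of Lemma 13.*

**Proof** Write $p=q_1/q_2$ with $q_2>0$. For $\lambda,\mu$ as in Theorem 16, the sign of $\lambda^p-\mu$ is that of $\Lambda$. By that theorem, polynomially many bits of the two logarithms determine this sign, including the case of equality.

Each task reduces to a bounded number of such comparisons. In i), we compare $t^p$ with the positive roots of a rational polynomial of degree at most two. In ii) and iii), the points concerned are $t=s^{1/p}$, with $s$ rational or quadratic. We compare such a point with a positive $\lambda\in\mathbb Q(s)$ by comparing $s$ with $\lambda^p$. This decides whether $t\in I$. It also gives the sign of
$$s\,h(t,mt+k)=(mN+2\beta s)\,t+kN.$$
The sign for large $t$ is read from (11). □

We first make some reductions, all in polynomial time. Compute the interval $I=t(P)$. If $\psi$ has a zero in $\operatorname{int}I$, the answer is negative. Otherwise, let $\varepsilon$ be the sign of $p\psi$ on $\operatorname{int}I$.

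A critical point can now belong to $K=\pi(P)$ only if $\psi$ vanishes at an endpoint $t^*$ of $I$. In that case it is the rational point $(t^*,-\beta t^*/(p\alpha))$, and a linear program decides whether it lies in $K$. If it does, the answer is negative.

By Theorem 8, it remains to decide whether $Q\ge0$ on $K$, or equivalently whether $\varepsilon h\ge0$ on $K$. For each $J\in\mathcal J$ that meets $I$, define
$$L_J(t)=\inf\{\sigma_Jy:(t,y)\in K\},\qquad t\in I.$$
By (8) and continuity, $Q\ge0$ on $K$ if and only if

$$\Delta_J:=L_J-\sigma_Jg\ge0\quad\text{on } I\cap J,\quad\text{for each such }J. \tag{13}$$

If $L_J\equiv-\infty$, which a linear program detects, then (13) fails. Otherwise $L_J$ is finite, convex and piecewise affine, and its breakpoints are abscissas of vertices of $K$.

A vertex of $K$ is the image of a face of $P$, and every nonempty face contains a point of polynomial size. Hence we can compute an integer $M$, of polynomial size, that exceeds the numerators and denominators of all breakpoints and of the endpoints of $I$. The value of $L_J$ at a rational point is found by linear programming. At a point with denominator $q$, the one-sided derivatives equal the difference quotients with step $1/(qM)$.

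### V.A. Case $\kappa\ge0$

The function $L_J$ may have exponentially many pieces, but only three of them need to be examined.

**Theorem 18** *The instances of (PC) with $\kappa\ge0$ can be solved in polynomial time.*

**Proof** Let $\kappa=0$. By Theorem 11 i), it suffices to check that $\operatorname{int}I$ lies in one interval $J$ and that $\sigma_J(y+\beta)\ge0$ on $P$. This requires Lemma 17 and one linear program.

Let $\kappa>0$, and fix $J$ meeting $I$. By Lemma 10, $\Delta_J$ is convex on $I\cap J$. Start from $[\tau_1,\tau_2]=I\cap(0,M]$ and bisect. At the midpoint $\tau$, keep the left half if $\tau\ge\sup J$, or if $\tau\in J$ and the right derivative of $\Delta_J$ at $\tau$ is nonnegative. Otherwise keep the right half. By Lemma 17, each step takes polynomial time.

If $\Delta_J$ is negative somewhere on $[\tau_1,\tau_2]\cap J$, this remains true after the step. Indeed, when $\tau\notin J$, the discarded half misses $J$. When $\tau\in J$, convexity gives $\Delta_J(t)\ge\Delta_J(\tau)$ at every discarded point $t\in J$, and $\tau$ is kept.

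After $O(\log M)$ steps we have $\tau_2-\tau_1<M^{-2}$, so $[\tau_1,\tau_2]$ contains at most one breakpoint. Over this interval, the graph of $\sigma_JL_J$ consists of at most two segments. They are determined by the values and one-sided derivatives of $L_J$ at $\tau_1$ and $\tau_2$. If $I$ is unbounded, the graph over $[M,+\infty)$ is a half-line.

Apply Lemma 13 to these pieces, of which there are at most three. They lie in $K$, so the answer is negative if $\varepsilon h\ge0$ fails on one of them. If it holds on all of them, then $\Delta_J\ge0$ on $I\cap J$. Repeating this for each $J$ decides (13). □

### V.B. Case $\kappa<0$

Here the boundary of $C_J$ is locally close to a parabola, and $C_J$ lies on its convex side. The idea of encoding binary variables by the gap between one linear form and the square of another is due to Pardalos and Vavasis [16] and Matsui [14]. We use a recursive version of it, built from McCormick's inequalities [15].

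**Theorem 19** *Problem (PC) belongs to coNP. For every fixed rational triple $(p,\alpha,\beta)$ with $p\neq0,1$ and $\kappa<0$, it is coNP-complete, even when $P$ is a polytope contained in $\mathbb R^n_+$.*

**Proof** For membership in coNP, we may assume $\kappa<0$, by Theorem 18. If (13) fails, it fails on one affine piece of some $L_J$. When $I$ is unbounded, we count $M$ as a breakpoint and test the half-line over $[M,+\infty)$ directly. For a bounded piece, the certificate consists of its two extreme abscissas. The verifier computes the corresponding points of $K$ and applies Lemma 13 to the segment joining them, which lies in $K$.

For hardness we use 3-SAT, which is NP-complete [10]. Take a formula with $\nu$ variables and three literals in each clause. Let $x=(\xi_1,\dots,\xi_\nu,\omega_1,\dots,\omega_\nu)$, and define linear forms by $T_0=Y_0=0$ and
$$T_j=\frac{\xi_j+T_{j-1}}4,\qquad Y_j=\frac{\xi_j+2\omega_j+Y_{j-1}}{16}.$$
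Represent the literals by $\xi_j$ and $1-\xi_j$. Let $P$ be defined by
$$0\le\xi_j\le1,\qquad 0\le\omega_j\le1,\qquad \omega_j\ge T_{j-1}-\frac{1-\xi_j}{3}\qquad(j=1,\dots,\nu),$$
together with the requirement that the literals of each clause have sum at least $1$. On $P$ we have $0\le T_j\le1/3$. The point with all coordinates equal to $1/2$ is interior to $P$.

A direct computation gives

$$16\,(Y_j-T_j^2)=\xi_j(1-\xi_j)+2(\omega_j-\xi_jT_{j-1})+(Y_{j-1}-T_{j-1}^2). \tag{14}$$

If the formula is satisfiable, take a satisfying assignment $\xi$ and set $\omega_j=\xi_jT_{j-1}$. This gives a point of $P$ at which $Y_\nu-T_\nu^2=0$.

Suppose that the formula is not satisfiable. Then every point of $P$ has some $\xi_j\in[1/3,2/3]$, since otherwise rounding would satisfy every clause. On $P$ we also have
$$\omega_j\ge\xi_j\omega_j\ge\xi_jT_{j-1}-\tfrac13\xi_j(1-\xi_j).$$
Hence (14) yields, everywhere on $P$,
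$$Y_\nu-T_\nu^2\ \ge\ \frac{16^{-\nu}}{3}\sum_{j}\xi_j(1-\xi_j)\ \ge\ \frac{2}{27}\,16^{-\nu}\ >\ \eta:=16^{-\nu-1}.$$

We now place this construction near the graph of $g$. Fix $J\in\mathcal J$ and write $\sigma=\sigma_J$. Choose $t_0\in J$ such that $t_0$ and $t_0^p$ are rational; such points are dense. By (10), the numbers $g(t_0)$, $g'(t_0)$ and $\lambda=\sigma g''(t_0)/2$ are rational, and $\lambda>0$. Fix positive rationals $\delta_0$ and $C$ such that $[t_0,t_0+\delta_0]\subset J$ and
$$\left|g(t_0+\tau)-g(t_0)-g'(t_0)\tau-\sigma\lambda\tau^2\right|\le C\tau^3\qquad(0\le\tau\le\delta_0).$$
These constants depend only on $(p,\alpha,\beta)$.

Set $\delta=\min\{\delta_0,\lambda\eta/(4C)\}$, and define $d,d_0,c,c_0$ by
$$t(x)=t_0+\delta T_\nu,\qquad y(x)=g(t_0)+g'(t_0)\,\delta T_\nu+\sigma\lambda\delta^2\left(Y_\nu-\frac\eta2\right).$$
The data have polynomial size. Moreover $\operatorname{rank}[c,d]=2$, because $d\neq0$ and $\omega_\nu$ occurs in $y$ but not in $t$. On $P$ we have $t\in J$ and
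$$\sigma\big(y-g(t)\big)=\lambda\delta^2\left(Y_\nu-T_\nu^2-\frac\eta2+\rho\right),\qquad|\rho|\le\frac\eta4 .$$

If the formula is satisfiable, then $\pi(P)$ meets $B_J$, and $f$ is not even quasiconvex on $P$. If it is not satisfiable, then $\pi(P)\subset C_J$, and $f$ is pseudoconvex on $P$ by Theorem 11. This proves coNP-hardness. □

Thus, in Example 12, pseudoconvexity of $t+y/t^2$ on a polyhedron can be decided in polynomial time, while the same question for $-t+y/t^2$ is coNP-complete.

## VI. Conclusion

For functions of the form (2) with $r\ge2$, Theorem 8 characterizes pseudoconvexity on every convex set with nonempty interior. Critical points are the only obstruction to passing from the interior to the whole set, and they always obstruct it. For the class (1) under (7), the sign of $(p+1)\beta$ determines both the geometry of the maximal domains and the complexity of recognition. Unless P = NP, efficient tests extend from the orthant to all full-dimensional polyhedra exactly when $(p+1)\beta\ge0$.

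Theorem 18 depends on the equations (12) being at most quadratic in $t^p$. We do not know whether a comparable algorithm exists for longer sums (2) when the exponents are part of the input.
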